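# A Sharp Matrix–Vector Threshold for Spike Detection in Gaussian Sample Covariance Matrices with an Unknown Regular Bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many products with an $N\times N$ Gaussian sample covariance matrix are needed to detect a supercritical spike. The aspect ratio lies in $(0,1)$. The other population eigenvalues are unknown, lie in a given interval, and generate a single regular bulk. The threshold is $(2\kappa)^{-1}\log N$, where $\kappa$ is the value of a polynomial extremal problem with two constraints. Below it, no adaptive algorithm beats guessing in the worst case, even if it is told the limiting population spectrum. Above it, one Lanczos run suffices, also for non-Gaussian entries with finite moments. The threshold is strictly smaller than the Chebyshev count for resolving the outlier. We evaluate it in closed form for weak and for strong spikes. For strong spikes it equals the Chebyshev count for the population matrix itself.

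## 1. Introduction

Abi Younes, Ding and Trogdon [1] showed that the spikes of a large sample covariance matrix can be counted without computing its spectrum and without knowing the rest of the population covariance. They run $C\log N$ Lanczos steps, extend the Cholesky factor of the Jacobi matrix by constants, and count the poles of the resulting continued fraction. Their guarantee [1, Theorem 6.2] holds for sufficiently large $C$.

The number of products is proportional to $C$, so we ask how small $C$ can be for any algorithm. We answer this for the first question that a counting method must settle: is there a spike at all?

### 1.1. The model and the detection problem

Fix $c\in(0,1)$, put $M=\lfloor N/c\rfloor$, and let
$$W=\Sigma^{1/2}XX^T\Sigma^{1/2},\qquad X\in\mathbb R^{N\times M}.$$
The entries of $\sqrt M X$ are iid from a fixed law with mean zero, variance one and finite moments of all orders. The eigenvalues of $W$ are $\lambda_1\ge\dots\ge\lambda_N$.

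Fix $K=[a,b]$ with $0<a<b$. For a probability measure $H$ on $K$, define
$$\psi_H(\sigma)=\sigma+c\sigma\int\frac{s\,dH(s)}{\sigma-s},\qquad F_H(\sigma)=c\int\frac{s^2\,dH(s)}{|\sigma-s|^2},\qquad \Omega_H=\{\sigma\in\mathbb C:F_H(\sigma)\ge1\}.$$
We call $H$ **regular** if $F_H>1$ on $K$, where the value $+\infty$ is allowed. We drop the subscript $H$ when it is clear.

For regular $H$, the deformed Marchenko–Pastur law $\mu_H$ is supported on one interval $S=[\gamma_-,\gamma_+]$, as in [1]. Moreover $\Omega\cap\mathbb R=[\sigma_-,\sigma_+]$, and $\sigma_+$ is the BBP threshold [5]; see Lemmas 3.1 and 4.1.

A sequence $\Sigma_0=\Sigma_0(N)$ is *unspiked with bulk limit $H$* if its spectrum lies in $K$ and its empirical spectral distribution $H_N$ converges weakly to $H$. A *spiked* sequence is obtained by replacing a fixed number $r\geq1$ of these eigenvalues by fixed values $\ell_1\ge\dots\ge\ell_r>\sigma_+$. The eigenvectors are arbitrary.

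> **Detection over an unknown bulk.** Given $c$, $K$ and $\ell$, decide whether $\Sigma$ is unspiked or has $\ell_1\ge\ell$, using $q$ products $\mathbf v\mapsto W\mathbf v$.

A test may be randomized and adaptive. It may do unlimited exact computation between products.

### 1.2. Main results and an overview of the method

For regular $H$ and $\ell>\sigma_+$, define
$$\kappa=\kappa(H,\ell)=\sup_P\frac1{\deg P}\min\left\{\log\frac{|P(\ell)|}{\|P\|_K},\ 2\log\frac{|P(\ell)|}{\|P\|_\Omega}\right\}.\tag{1.1}$$
The supremum is over nonconstant real polynomials, and $\|\cdot\|_A$ is the supremum norm on $A$.

**Theorem 1.1.** *Let $H$ be regular, $\ell>\sigma_+$, $C>0$ and $q=\lfloor C\log N\rfloor$.*

*(a) Suppose $C>1/(2\kappa)$. There is a test using $q$ Lanczos steps from one random vector whose error probability tends to zero on every sequence with bulk limit $H$ that is unspiked or has $\ell_1\ge\ell$. The test depends only on $c,K,\ell,C$, and not on $H$.*

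*(b) Suppose $C<1/(2\kappa)$ and $X$ is Gaussian. Take any sequence of tests using $q$ products, which may depend on $H$. There are an unspiked sequence and a sequence with the single spike $\ell$, both with bulk limit $H$, on which the two error probabilities sum to at least $1-o(1)$.*

Let $g_A$ be the Green function of $\mathbb C\setminus A$ with pole at infinity, and put
$$g=g_S(\psi(\ell))=\operatorname{arccosh}\frac{2\psi(\ell)-\gamma_+-\gamma_-}{\gamma_+-\gamma_-},\qquad h=g_K(\ell)=\operatorname{arccosh}\frac{2\ell-a-b}{b-a}.$$
Chebyshev acceleration raises an initial overlap $N^{-1/2}$ with the outlier eigenvector to order one in about $(2g)^{-1}\log N$ products with $W$ (cf. [14]). With products by $\Sigma$ itself, the count would be $(2h)^{-1}\log N$.

**Proposition 1.2.** *Let $H$ be regular and $\ell>\sigma_+$.*

1. *$g<\kappa\le\min\{2g,h\}$.*
2. *$\kappa=2g$ for all $\ell$ sufficiently close to $\sigma_+$.*
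3. *$\kappa=h$ if and only if $h\ge2\max_\Omega g_K$. This holds for all large $\ell$.*
4. *Unless $\partial\Omega$ is an ellipse with foci $a,b$, there is an interval of $\ell$ on which $\kappa<\min\{2g,h\}$.*

We also show that the continued fraction of [1] in general needs $C\ge1/(2g)$ to produce a pole near the outlier (Proposition 5.2). For detection, this count can therefore be lowered by the factor $\kappa/g\in(1,2]$ and no further. In regime 3 the optimal count depends on neither $c$ nor $H$, so sampling noise costs nothing to leading order.

Our test uses the interval $K$, which [1] does not need. We do not treat the optimal counting of several spikes, or separate products with $\Sigma^{1/2}X$ and its transpose. We have no closed form for $\kappa$ in regime 4.

The two constraints in (1.1) arise as follows. From $q$ Lanczos steps one can estimate the population average of a polynomial $P$ of degree about $2q$. A spike contributes about $P(\ell)/N$. This must exceed both the contribution $\|P\|_K$ of the unknown bulk and the noise $N^{-1/2}\|P\|_\Omega$ from the starting vector.

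If no polynomial achieves this, duality gives a small change of the bulk that imitates the spike. This alone does not prove (b). A change of the bulk affects all starting vectors equally, while a spike has a rank-one effect, so an algorithm could compare two vectors. We rule this out by attaching a matrix inner function of degree at most $q$ to every adaptive run. Its determinant shows that the budget can amplify only one direction enough to matter.

### 1.3. Review of related work

The earlier work falls into three groups.

- **Detection from eigenvalues.** Dobriban [11] finds optimal linear spectral statistics by differentiating the Marchenko–Pastur map. Lemma 6.2 uses the same derivative. The tests of [10, 12] allow an unknown bulk but do not limit the number of products.
- **Population moments.** Contour and moment estimators of the population spectrum appear in [2, 13, 16]. Our statistic is of this type, with logarithmic degree and with the spectral measure of a single vector as input. The duality between polynomial approximation and moment matching is standard; see [7].
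- **Query lower bounds.** The closest lower bounds are those of Simchowitz, El Alaoui and Recht [21] for PCA in the deformed Wigner model. They are logarithmic in the dimension and tight up to constants, and the authors note that the method adapts to testing. Their rank-$r$ bound already shows that separate directions must be paid for separately. Chewi et al. [8] reduce adaptive algorithms to block Krylov methods and combine this with moment matching; see also [6, 9]. That reduction grants order $q^2$ products, which would allow two long runs. Lemma 6.3 is a version that keeps the budget $q$.

We know of no earlier determination of the leading constant for an unknown bulk.

### 1.4. Organization and conventions

Section 2 describes the test. Section 3 studies $\Omega$ and $\kappa$, and Section 4 collects the random matrix estimates. Sections 5 and 6 prove the two parts of Theorem 1.1. A normal approximation lemma is proved in the appendix.

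We write $A\preceq B$, or $A=O_\preceq(B)$, if for every $\epsilon>0$ we have $|A|\le N^\epsilon B$ with probability tending to one. When polynomials are involved, the same event must work for all of them. Powers of $\log N$ are absorbed by this notation. We write $d_1$ for the Wasserstein distance, $\|\nu\|$ for the total variation norm of a signed measure, and $G_\nu(z)=\int(z-x)^{-1}d\nu(x)$.

## 2. The Lanczos moments and the proposed test

Let $\mathbf v$ be uniform on the unit sphere. Let $\widehat\mu=\sum_jw_j\delta_{\lambda_j}$, where $w_j$ is the squared overlap of $\mathbf v$ with the $j$th eigenvector of $W$. Then $q$ Lanczos steps determine the moments $m_j=\mathbf v^TW^j\mathbf v$ of $\widehat\mu$ for $j\le2q$.

For a finite measure $\nu$, define $\sigma_\nu$ by
$$\frac1{\sigma_\nu(z)}=\frac{1-c}z+cG_\nu(z).$$
Near infinity, $\sigma_{\widehat\mu}(z)=z\big(1+c\sum_{j\ge1}m_jz^{-j}\big)^{-1}$. For a real polynomial $P$ with antiderivative $R$, set
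$$L(P)=-\frac1{2\pi i}\oint R(\sigma_{\widehat\mu}(z))\,dz,\tag{2.1}$$
where the contour is a large circle. This is a Laurent coefficient involving only $m_1,\dots,m_{\deg P+2}$.

> **Algorithm 1 (moment test).**
> **Input:** $W$, a budget $q$, a real polynomial $P_0$ with $P_0(\ell)=1$, and $\delta>0$.
> 1. Run $q$ Lanczos steps from $\mathbf v$ and form $m_1,\dots,m_{2q}$.
> 2. Let $k$ be the largest even integer with $k\deg P_0+3\le2q$, and put $P=P_0^k$.
> 3. Report a spike if and only if $L(P)>N^{-1-\delta}$.

Section 5 explains how to select $P_0$ and $\delta$ from the same moments.

## 3. Conformal maps and the exponent $\kappa$

### 3.1. The deformed Marchenko–Pastur law

Write $\sigma_H=\sigma_{\mu_H}$. The Marchenko–Pastur equation says that for $\operatorname{Im}z>0$, $\sigma_H(z)$ is the unique solution of $\psi_H(\sigma)=z$ in the upper half-plane. The next lemma is a form of the analysis in [20].

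**Lemma 3.1.** *Let $H$ be regular.*

*(i) $\Omega$ is bounded by an analytic Jordan curve and contains $K$ in its interior. Also $\Omega\cap\mathbb R=[\sigma_-,\sigma_+]\subset(0,\infty)$, and $\operatorname{Re}\sigma\le\sigma_+$ on $\Omega$.*

*(ii) $\psi$ maps $\mathbb C\setminus\Omega$ conformally onto $\mathbb C\setminus S$, where $S=[\psi(\sigma_-),\psi(\sigma_+)]\subset(0,\infty)$. Its inverse is $\sigma_H$. The law $\mu_H$ has support $S$ and a positive density in the interior of $S$.*

*(iii) Let $V$ be a neighborhood of $\Omega$ and let $Z\subset\mathbb C\setminus S$ be compact. Every probability measure $H'$ on $K$ close enough to $H$ is regular and satisfies*
$$\Omega_{H'}\subset V,\qquad \operatorname{supp}\mu_{H'}\cap Z=\emptyset,\qquad\|\sigma_{H'}-\sigma_H\|_Z=O(d_1(H,H')).$$

*Proof.* (i) The function $F$ is lower semicontinuous, and it is real analytic off $K$. It decreases strictly in $|\operatorname{Im}\sigma|$, and also along the real axis as one moves away from $K$. Hence its gradient does not vanish on $\{F=1\}$, and this set is a closed curve around $K$. Finally, $F(0)=c<1$.

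(ii) We have $\operatorname{Im}\psi(\sigma)=(1-F(\sigma))\operatorname{Im}\sigma$ and
$$\frac{\psi(\sigma)-\psi(\sigma')}{\sigma-\sigma'}=1-c\int\frac{s^2\,dH(s)}{(\sigma-s)(\sigma'-s)}.$$
By Cauchy–Schwarz, $\psi$ is injective off $\Omega$. It preserves each half-plane there and is real on $\partial\Omega$. So its image consists of the two half-planes and the images of the two real rays. The Marchenko–Pastur equation identifies the inverse, and $\gamma_->\psi(0)=0$. As $z$ approaches an interior point of $S$, the limit points of $\sigma_H(z)$ lie in $\partial\Omega\setminus\mathbb R$. Stieltjes inversion gives a positive density.

(iii) The map $(H,\sigma)\mapsto F_H(\sigma)$ is jointly lower semicontinuous, and it is continuous off $K$. This gives regularity and $\Omega_{H'}\subset V$. On a neighborhood of $\sigma_H(Z)$ we have $F_{H'}<1$ and $|\psi_{H'}-\psi_H|=O(d_1(H,H'))$. Now apply Rouché's theorem. ∎

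The same argument shows that replacing $c$ by $N/M$ changes $\sigma_{H'}$ by $O(1/N)$ on $Z$.

### 3.2. Evaluation of the exponent

*Proof of Proposition 1.2.* By Lemma 3.1(ii), $g=g_\Omega(\ell)$. The Bernstein–Walsh inequality $|P(z)|\le e^{g_A(z)\deg P}\|P\|_A$ gives $\kappa\le\min\{2g,h\}$.

Let $\Phi$ be the exterior conformal map of $\Omega$ onto $\{|w|>1\}$, with $\Phi'(\infty)>0$. It continues analytically across $\partial\Omega$. So $|\Phi|=\rho<1$ on some curve just inside $\partial\Omega$ that encloses $K$. Let $P_n$ be the polynomial part of $\Phi^n$, which is real by symmetry. Cauchy's formula gives $P_n=O(\rho^n)$ on $K$, and $P_n=\Phi^n+O(\rho^n)$ on and outside $\partial\Omega$. Therefore
$$\kappa\ge\min\{g+\log(1/\rho),\,2g\}.$$
Since $\rho$ does not depend on $\ell$, this proves 1 and 2.

The Chebyshev polynomials of $K$ give $\kappa\ge\min\{h,2(h-\max_\Omega g_K)\}$, which is one direction of 3. Conversely, suppose $\kappa=h$. Take a maximizing sequence with $\|P_n\|_K=1$, and put
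$$u_n=(\deg P_n)^{-1}\log|P_n|-g_K.$$
These functions are subharmonic and nonpositive off $K$, and $u_n(\ell)\to0$. By the two-constants theorem, their maxima over any closed disc in $\Omega\setminus K$ tend to zero. Hence $\liminf(\deg P_n)^{-1}\log\|P_n\|_\Omega\ge\max_\Omega g_K$. It follows that $h\le2(h-\max_\Omega g_K)$.

For 4, note that $h>2g$ near $\sigma_+$ and $h<2g$ for large $\ell$. Let $\ell_*$ be the last point where $h=2g$. The function $g_K-g_\Omega$ is harmonic outside $\Omega$, including at infinity. It is nonconstant unless $\partial\Omega$ is a level curve of $g_K$. So at $\ell_*$ we have $h/2=h-g<\max_\Omega g_K$. By 3, $\kappa<h<2g$ just to the right of $\ell_*$. ∎

**Example 3.2.** Let $H=\delta_1$ and $K=[1-\tau,1+\tau]$ with $0<\tau<\sqrt c$. Then $\Omega$ is the disc $|\sigma-1|\le\sqrt c$, so $g=\log((\ell-1)/\sqrt c)$ and $\max_\Omega g_K=\operatorname{arcsinh}(\sqrt c/\tau)$. The polynomial $\sigma-1$ and Proposition 1.2 give
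$$\kappa=\begin{cases}\log\dfrac{(\ell-1)^2}c,&\sqrt c<\ell-1\le c/\tau,\\[2mm]\operatorname{arccosh}\dfrac{\ell-1}\tau,&\ell-1\ge\tau+2c/\tau.\end{cases}$$
For $c=1/4$, $\tau=0.4$ and $\ell=3$, the threshold is about $0.218\log N$. The Chebyshev count for $W$ is about $0.361\log N$.

## 4. Large sample covariance matrices and polynomial statistics

In this section $\Sigma$ has regular bulk limit $H$ and $r\ge0$ spikes. We use two published results.

- **Exact separation** [3]. Let $I\subset(0,\infty)$ be a compact interval. Suppose that for all large $N$, a fixed neighborhood of $I$ avoids the support of the deformed Marchenko–Pastur law built from $N/M$ and the spectrum of $\Sigma$. Then, with probability tending to one, $W$ has no eigenvalue in $I$, and it has as many eigenvalues to the right of $I$ as $\Sigma$ has to the right of $\sigma_H(I)$.
- **Tightness** [17, Theorem 1], extending [4]. For unspiked $\Sigma$, the Stieltjes transforms of that law and of the empirical law of $W$ differ by $O_{\mathbb P}(1/N)$, uniformly on each rectangle $[0,A]+i[\eta,1]$ with $\eta>0$.

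Put
$$\mu=\mu_H,\qquad \mu^b=\frac1N\sum_{j>r}\delta_{\lambda_j},\qquad \widehat\mu^b=\sum_{j>r}w_j\delta_{\lambda_j}.$$

**Lemma 4.1.** *(i) In probability, $\lambda_j\to\psi(\ell_j)$ for $j\le r$, and $\max_{j>r}\operatorname{dist}(\lambda_j,S)\to0$.*

*(ii) For $j\le r$ we have $N^{-1}\preceq w_j\preceq N^{-1}$. For compact $Z\subset\mathbb C\setminus S$,*
$$\|G_{\mu^b}-G_{\mu_{H_N}}\|_Z\preceq N^{-1},\qquad\|G_{\widehat\mu^b}-G_{\mu_{H_N}}\|_Z\preceq N^{-1/2}.$$

*(iii) If $X$ is Gaussian and $r=1$, then $|\lambda_1-\psi_{H_N}(\ell_1)|\preceq N^{-1/2}$.*

*Proof.* (i) Let $I$ avoid $S$ and the points $\psi(\ell_j)$. Near $\sigma_H(I)$ there is no population eigenvalue, and the finite-$N$ version of $\psi$ has positive derivative. By the support criterion of [20], exact separation applies to $I$. This gives (i).

(ii) The spikes change the trace of the resolvent by $O(1)$ away from the real axis. So tightness gives the first bound on the rectangles above and on their conjugates.

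By (i), the difference is analytic and bounded on small discs centered at real points just outside $S$. The part of the boundary of such a disc with $|\operatorname{Im}z|<\eta$ has length $O(\eta)$. Subharmonicity of the logarithm of the modulus then gives the bound $N^{-1+O(\eta)}$ on the disc of half the radius. Since $\eta$ is arbitrary, the first bound holds on thin contours around $S$. The maximum principle extends it to $Z$.

Given $W$, the $w_j$ are normalized squares of independent standard Gaussians. This gives their size. It also shows that $G_{\widehat\mu^b}-G_{\mu^b}$ has conditional mean zero and variance $O(1/N)$ at each point away from $S$. Cauchy's formula makes this estimate uniform on $Z$.

(iii) We may take $\Sigma$ diagonal. Write $X^T\Sigma X=B+\ell_1\mathbf x\mathbf x^T$, where $\mathbf x$ is the spiked row of $X$. Then $B$ is independent of $\mathbf x$, and $\|B\|\le\gamma_++o_{\mathbb P}(1)$. The outlier satisfies $\mathbf x^T(\lambda_1-B)^{-1}\mathbf x=1/\ell_1$. A variance bound, interlacing and (ii) give
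$$\mathbf x^T(z-B)^{-1}\mathbf x=1/\sigma_{H_N}(z)+O_\preceq(N^{-1/2})$$
uniformly near $\psi(\ell_1)$. Set $z=\lambda_1$ and apply $\psi_{H_N}$. ∎

Write $\|Q\|_\mu$ for the norm in $L^2(\mu)$.

**Lemma 4.2.** *Fix $A>0$. The following hold for polynomials $Q$ of degree $n\le A\log N$.*

*(i) For each $\epsilon>0$ there are fixed neighborhoods of $S$ and of $\psi(\ell)$ on which, for large $N$, respectively*
$$|Q|\le N^\epsilon\|Q\|_\mu\qquad\text{and}\qquad|Q|+|Q'|\le N^\epsilon e^{gn}\|Q\|_\mu.$$

*(ii) If $\|Q\|_\mu\le1$, then*
$$\int Q\,d(\mu^b-\mu_{H_N})\preceq N^{-1},\quad\int Q\,d(\widehat\mu^b-\mu_{H_N})\preceq N^{-1/2},\quad\int Q\,d(\mu_{H_N}-\mu)\preceq d_1(H_N,H).$$

*Proof.* A measure with almost everywhere positive density on the interval $S$ satisfies $\|Q\|_S\le e^{o(n)}\|Q\|_\mu$ [23, Chapters 3–4]. The Bernstein–Walsh inequality and Cauchy's estimate give (i). For (ii), integrate $Q$ against the Cauchy transforms on a contour in the first neighborhood, and use Lemmas 3.1(iii) and 4.1. ∎

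## 5. Consistency of the test

*Proof of Theorem 1.1(a).* We first construct a test for a given $H$.

**Choice of the polynomial.** Choose $P_0$ whose value in (1.1) exceeds $1/(2C)$. Reflect each zero with real part above $\ell$ across the line $\operatorname{Re}\sigma=\ell$. This preserves $|P_0(\ell)|$ and does not increase $|P_0|$ on $\Omega$. So we may assume that $P_0(\ell)=1$ and $|P_0|\ge1$ on $[\ell,\infty)$.

In Algorithm 1 we have $k\deg P_0=2C\log N+O(1)$. Hence there are $\delta>0$ and a neighborhood $V$ of $\Omega$ such that, for large $N$,
$$\|P\|_K\le N^{-1-3\delta},\qquad\|P\|_V\le N^{-1/2-3\delta}.\tag{5.1}$$

Take a contour $\Gamma$ around $S$ with $\sigma_H(\Gamma)\subset V$, and small circles around the distinct points $\psi(\ell_j)$. Outside these contours, $z/\sigma_{\widehat\mu}(z)$ converges uniformly in probability to $z/\sigma_H(z)$. The limit has no zeros there, including at infinity. So we may deform the contour in (2.1) to $\Gamma$ and the circles.

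**The bulk.** Substituting $z=\psi_{H_N}(\sigma)$ and integrating by parts gives
$$-\frac1{2\pi i}\oint_\Gamma R(\sigma_{H_N}(z))\,dz=\frac1{2\pi i}\oint P(\sigma)\psi_{H_N}(\sigma)\,d\sigma=c\int s^2P(s)\,dH_N(s).\tag{5.2}$$
By Lemma 4.1, $|\sigma_{\widehat\mu}-\sigma_{H_N}|\preceq N^{-1/2}$ on $\Gamma$. Thus $\Gamma$ contributes
$$O_\preceq\big(\|P\|_K+N^{-1/2}\|P\|_V\big)=O_\preceq(N^{-1-3\delta})$$
to $L(P)$. This settles the unspiked case.

**The spikes.** Let $\sigma^b=\sigma_{\widehat\mu^b}$, which is analytic inside the circles. We have
$$\frac1{\sigma_{\widehat\mu}(z)}=\frac1{\sigma^b(z)}+c\sum_{j\le r}\frac{w_j}{z-\lambda_j}.$$
Put $p=\max_j|P_0(\ell_j)|\ge1$. Take the circles so small that $|P|+|P'|\le N^{1/2}p^k$ near their images under $\sigma_H$. Expand $R(\sigma_{\widehat\mu})$ to first order in the last sum, which is $O_\preceq(N^{-1})$ on the circles. The term of order zero integrates to zero, so the circles contribute
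$$c\sum_{j\le r}w_j\,\sigma^b(\lambda_j)^2P(\sigma^b(\lambda_j))+O_\preceq(N^{-3/2}p^k).\tag{5.3}$$
Every term in the sum is nonnegative because $k$ is even. Since $\sigma^b(\lambda_j)\to\ell_j$ and $k=O(\log N)$, the sum is at least $N^{-1-\epsilon}p^k$ for any $\epsilon>0$, with probability tending to one. Hence the test reports a spike.

**Removing the dependence on $H$.** The argument works for every regular limit $H'$ with $\Omega_{H'}\subset V$. By Lemma 3.1(iii), the test built for $H$ is therefore consistent on a $d_1$-ball $B(H,2\rho_H)$. Cover the set of regular $H$ with $\sigma_+<\ell$ and $2C\kappa(H,\ell)>1$ by countably many open balls $B(H_i,\rho_{H_i})$.

For fixed $j$, the calculation above gives $L(\sigma^j)\to c\int s^{j+2}dH$ in probability, with or without spikes. These limits determine $H$. Let $\widehat H$ minimize
$$\sum_{j\le2q-2}2^{-j}\min\Big\{1,\Big|L(\sigma^j)-c\int s^{j+2}dH'\Big|\Big\}$$
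over probability measures $H'$ on $K$. By compactness, $\widehat H\to H$ in probability.

Run the test of the first ball that contains $\widehat H$, and report no spike if there is none. Suppose $H$ lies in ball $i_0$. With probability tending to one, the chosen index $i$ satisfies $i\le i_0$ and $H\in B(H_i,2\rho_{H_i})$. Each of these finitely many tests is consistent at $H$. ∎

**Remark 5.1.** If $r=1$ and $\ell_1\ge\ell$, applying (5.2) and (5.3) also to $\sigma P(\sigma)$ gives $L(\sigma P)/L(P)\to\ell_1$ in probability. The same run therefore locates the spike.

The continued fraction of [1] needs more steps to do this.

**Proposition 5.2.** *Let $H$ be regular, $d_1(H_N,H)=O(1/N)$, and let $\ell$ be the only spike. If $C<1/(2g)$, the extended Jacobi operator formed from [1, Algorithm SR.1] after $q=\lfloor C\log N\rfloor$ steps converges in norm, in probability, to the Jacobi operator of $\mu$. In particular, with probability tending to one, its Stieltjes transform has no pole near $\psi(\ell)$.*

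*Proof.* Let $Q_1,Q_2$ be orthonormal polynomials of $\mu$ of degree at most $q$, and let $i\in\{0,1\}$. Lemmas 4.1 and 4.2 give
$$\int x^iQ_1Q_2\,d(\widehat\mu-\mu)\preceq N^{-1/2}+e^{2gq}/N,$$
which is a negative power of $N$. Apply Gram–Schmidt in dimension $O(\log N)$. The $q\times q$ Jacobi matrices of $\widehat\mu$ and $\mu$ then differ by a negative power of $N$. So do their Cholesky factors, since $\gamma_->0$.

The Cholesky entries of $\mu$ converge along each diagonal, by Rakhmanov's theorem and the resulting ratio asymptotics at $0\notin S$ [22]. Extending by constants therefore adds an error $o(1)$ in norm. ∎

## 6. The lower bound for adaptive algorithms

Write $2C\kappa=1-8\delta$ with $0<\delta<1/8$, and put $d=2q$. Since $g<\kappa$,
$$e^{\kappa d}\le N^{1-8\delta},\qquad e^{gq}\le N^{1/2-4\delta}.\tag{6.1}$$
All estimates below are uniform in $0\le t\le\log N$.

### 6.1. A bulk that imitates a spike

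**Lemma 6.1.** *There are empirical distributions $H^t$ of $N$ points in $K$ with $d_1(H^t,H)\preceq N^{-7\delta}$ and the following property. The measure $\nu_t=H^t-H^0$ satisfies $\|\nu_t\|\preceq N^{-8\delta}$ and, for real $P$ of degree at most $d$,*
$$\int P\,d\nu_t-\frac tNP(\ell)\preceq N^{-1/2-4\delta}\|P\|_\Omega.\tag{6.2}$$

*Proof.* By (1.1) and (6.1), every such $P$ satisfies
$$|P(\ell)|/N\le N^{-8\delta}\|P\|_K+N^{-1/2-4\delta}\|P\|_\Omega.$$
By the Hahn–Banach theorem, $P\mapsto P(\ell)/N$ is a sum of two functionals, each dominated by one of the terms on the right. So there is a signed measure $\nu$ on $K$ with
$$\|\nu\|\le N^{-8\delta},\qquad\Big|\int P\,d\nu-P(\ell)/N\Big|\le N^{-1/2-4\delta}\|P\|_\Omega.$$
By Carathéodory's theorem we may assume that $\nu$ has at most $d+2$ atoms. Taking $P=1$ gives $|\nu(K)|\le2N^{-1/2-4\delta}$.

Start from $N$ quantiles of $H$. Move $\lceil N^{1-7\delta}\rceil$ of them to each atom of $\nu$ and to the point $a$. This defines $H^0$.

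To define $H^t$, change the multiplicity of each atom $s$ by the integer nearest to $Nt\nu(\{s\})$, and restore the total $N$ by adjusting the multiplicity of $a$. These changes are $O_\preceq(N^{1-8\delta})$, so all multiplicities stay nonnegative. Also $\|\nu_t-t\nu\|\preceq N^{-1/2-4\delta}$. Since $K\subset\Omega$, (6.2) follows. ∎

The imitation survives the nonlinear Marchenko–Pastur map. Put $\gamma=\psi_{H^0}(\ell)$, which tends to $\psi_H(\ell)$.

**Lemma 6.2.** *For real $Q$ of degree at most $d$,*
$$\int Q\,d(\mu_{H^t}-\mu_{H^0})-\frac tNQ(\gamma)\preceq N^{-1/2-4\delta}\|Q\|_\mu.$$

*Proof.* Normalize $\|Q\|_\mu=1$. For $u\in[0,1]$, let $\psi_u$ and $\mu_u$ correspond to $H^0+u\nu_t$. Let $P_u$ be the polynomial part of $Q\circ\psi_u$ at infinity. It is real and has degree at most $d$. If $\mathcal Q'=Q$, then on a large circle
$$(1-c)Q(0)+c\int Q\,d\mu_u=\frac1{2\pi i}\oint Q(\psi_u)\psi_u'\frac{d\sigma}\sigma=\frac1{2\pi i}\oint\mathcal Q(\psi_u)\frac{d\sigma}{\sigma^2}.$$
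Differentiate in $u$. Using $\frac s{\sigma(\sigma-s)}=\frac1{\sigma-s}-\frac1\sigma$ and $\nu_t(K)=0$, we get
$$\frac d{du}\int Q\,d\mu_u=\int P_u\,d\nu_t.\tag{6.3}$$

In Cauchy's formula for $P_u$, shrink the contour to a fixed curve close to $\partial\Omega$. When evaluating at $\ell$, this crosses a pole with residue $Q(\psi_u(\ell))$. Lemma 4.2(i) gives
$$\|P_u\|_\Omega+|P_u(\ell)-Q(\psi_u(\ell))|\preceq1.$$
By (6.2), the derivative (6.3) therefore equals
$$tQ(\psi_u(\ell))/N+O_\preceq(N^{-1/2-4\delta}).$$

It remains to replace $\psi_u(\ell)$ by $\gamma$. Their difference is $uc\ell^2\int(\ell-s)^{-1}d\nu_t(s)$. A power of a fixed, nearly optimal polynomial in (1.1) gives a real $P$ of degree at most $d$ with
$$P(\ell)=1,\qquad P'(\ell)=O(d),\qquad\|P\|_\Omega\le\min\{1,N^{-1/2+5\delta}\}.$$
Split
$$\frac1{\ell-s}=\frac{1-P(s)}{\ell-s}+\frac{P(s)}{\ell-s}.$$
The first term is a polynomial that is $O(1)$ on $\Omega$ and $O(d)$ at $\ell$. By (6.2), its $\nu_t$-integral is $O_\preceq(N^{-1/2-4\delta})$. The integral of the second term is $O(\|\nu_t\|\|P\|_K)=O_\preceq(N^{-1/2-3\delta})$.

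Thus $|\psi_u(\ell)-\gamma|\preceq N^{-1/2}$. By Lemma 4.2(i) and (6.1),
$$|Q(\psi_u(\ell))-Q(\gamma)|/N\preceq N^{-3/2}e^{gd}\le N^{-1/2-8\delta}.$$
Integrating (6.3) over $u$ finishes the proof. ∎

We use two priors on $\Sigma$. In both, the eigenvectors are Haar distributed.

- **Unspiked.** Draw $t$ from $\chi_1^2$, cap it at $\log N$, and take the spectrum $H^t$.
- **Spiked.** Take the spectrum $H^0$ and replace one eigenvalue by $\ell$.

Since $X$ is Gaussian, in both cases $W$ has the law of $O\Lambda O^T$. Here $\Lambda=\operatorname{diag}(\lambda_i)$ has distinct entries almost surely, and $O$ is an independent Haar orthogonal matrix.

### 6.2. From products to linear measurements

Let $\mathcal H$ be the space of real symmetric $q\times q$ matrix polynomials of degree at most $d$, with inner product
$$\langle T,T'\rangle=2\int\operatorname{tr}(TT')\,d\mu.$$
Its dimension is $D=O(\log^3N)$. Let $\mathbf y_1,\dots,\mathbf y_N$ be independent standard Gaussian vectors in $\mathbb R^q$, and define
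$$\mathcal M(T)=\frac1N\sum_{i=1}^N\mathbf y_i^TT(\lambda_i)\mathbf y_i.$$

A **$q$-step space** is a subspace $E\subset\mathbb R[x]^q$ built from $\{0\}$ by two operations. One may adjoin a constant vector. At most $q$ times, one may adjoin $xp$ for some $p$ in the current space. Put
$$\mathcal T(E)=\operatorname{span}\{p_1p_2^T+p_2p_1^T:p_1,p_2\in E\}\subset\mathcal H.$$

**Lemma 6.3.** *The output of any test making $q$ products with $O\Lambda O^T$ can be simulated in law by a randomized procedure that reads values of $\mathcal M$ adaptively. The procedure does not know $\Lambda$. It constructs a $q$-step space $E$ and reads $\mathcal M$ only on $\mathcal T(E)$. This last property holds when $\mathcal M$ is replaced by any linear functional.*

*Proof.* We reveal the Haar matrix one vector at a time, as in [8, 15]. Define $J:\mathbb R[x]^q\to\mathbb R^N$ by $(Jp)_i=N^{-1/2}\mathbf y_i^Tp(\lambda_i)$. Then
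$$J(xp)=\Lambda Jp,\qquad\langle Jp_1,Jp_2\rangle=\tfrac12\mathcal M(p_1p_2^T+p_2p_1^T).$$
For large $N$, the map $J$ is almost surely injective on vectors of degree at most $q$. Indeed, injectivity holds when each coordinate vector occurs $q+1$ times among the $\mathbf y_i$, so it holds generically.

The procedure keeps a space $E$, with the inner product above, and an isometry $A:E\to\mathbb R^N$. To adjoin $p\notin E$, it reads the new inner products and forms the component $p_\perp$ orthogonal to $E$. It then sets $Ap_\perp=\|p_\perp\|\mathbf u$ for a unit vector $\mathbf u\perp A(E)$. If the values read ever fail to define an inner product, it stops and reports no spike.

It answers the $j$th query $\mathbf v_j$ in two steps.

1. Adjoin the constant vector $\mathbf e_j$. Choose $\mathbf u$ from the past so that $\mathbf v_j$ lies in the enlarged space $A(E)$.
2. Write $\mathbf v_j=Ap$. Adjoin $xp$ if it is not yet in $E$, choosing $\mathbf u$ uniformly. Return $A(xp)$.

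Consider the partial isometry $Jp\mapsto Ap$. In step 1, $J\mathbf e_j$ is a fresh Gaussian vector. So the new direction in the domain is uniform in $J(E)^\perp$, while its image is determined by the past. In step 2, the new direction in the domain is determined by the past, while its image is uniform in $A(E)^\perp$.

In both cases, given the past, a uniform orthogonal extension of the new partial isometry is distributed as a uniform extension of the old one. Hence a uniform extension $O$ of the final one is Haar distributed, independently of $\Lambda$ and of the test's own randomness. Every answer equals $OJ(xp)=O\Lambda O^T\mathbf v_j$. ∎

### 6.3. Only one direction can be amplified

The next lemma uses the elementary inner factors of Potapov [19]. Matrix norms are operator norms.

**Lemma 6.4.** *Let $q\ge2$ and $\gamma>\gamma_+$. For every $q$-step space $E$ there is a unit vector $\mathbf e\in\mathbb R^q$ such that all $T\in\mathcal T(E)$ satisfy*
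$$\big\|T(\gamma)-(\mathbf e^TT(\gamma)\mathbf e)\,\mathbf e\mathbf e^T\big\|\le2e^{qg_S(\gamma)}\max_{x\in S}\|T(x)\|.$$

The matrix $T(\gamma)$ itself can grow like $e^{2qg_S(\gamma)}$. The lemma halves the exponent outside a single entry.

*Proof.* Put
$$x(w)=\frac{\gamma_++\gamma_-}2+\frac{\gamma_+-\gamma_-}4(w+w^{-1}).$$
We construct a real matrix polynomial $U(w)$ with three properties:

- $U(w)$ is unitary for $|w|=1$;
- $\det U(w)=w^j$ for some $j\le q$;
- $U(w)p(x(w))$ is a polynomial in $w$ for every $p\in E$.

Start with $U=I$. Adjoining a constant requires no change. When $xp$ is adjoined, $x(w)U(w)p(x(w))$ equals $\mathbf a/w$ plus a polynomial, for some real vector $\mathbf a$. If $\mathbf a\ne0$, multiply $U$ on the left by $I-\Pi+w\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf a$. This removes the pole and multiplies the determinant by $w$.

For $T\in\mathcal T(E)$, the function $U(w)T(x(w))U(w)^T$ is now a polynomial. On the unit circle its norm is $\|T(x(w))\|$. Let $w_0=e^{-g_S(\gamma)}$, so that $x(w_0)=\gamma$, and let $Y=U(w_0)^{-1}$. The maximum principle gives
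$$T(\gamma)=YBY^T,\qquad\|B\|\le\max_S\|T\|.$$
It also gives $\|U(w_0)\|\le1$. So the singular values $s_1\ge s_2\ge\cdots$ of $Y$ are all at least one, and
$$s_1s_2\le|\det Y|\le w_0^{-q}.$$

Let $\mathbf e$ be a leading left singular vector of $Y$, and put $\Pi_0=\mathbf e\mathbf e^T$. Then $\|(I-\Pi_0)Y\|=s_2$. The matrix in the statement equals
$$(I-\Pi_0)T(\gamma)+\Pi_0T(\gamma)(I-\Pi_0),$$
whose norm is at most $2s_1s_2\|B\|$. ∎

### 6.4. A Gaussian comparison

We need the following normal approximation, proved in Appendix A.

**Lemma 6.5.** *Let $\mathbf y$ be a standard Gaussian vector, and let $Z_j=\mathbf y^TA_j\mathbf y-\operatorname{tr}A_j$ for symmetric matrices $A_1,\dots,A_D$. Suppose that $\|A_j\|\le\alpha$ and $|2\operatorname{tr}A_jA_k-\delta_{jk}|\le\alpha$ for all $j,k$, where $\alpha\le1$. Then $(Z_1,\dots,Z_D)$ is within total variation distance $O(D^3\alpha)$ of $\mathcal N(0,I_D)$.*

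Define linear functionals on $\mathcal H$ by
$$\Xi(T)=\sqrt N\Big(\mathcal M(T)-\int\operatorname{tr}T\,d\mu_{H^0}\Big),\qquad\theta^0_t(T)=\frac{t\operatorname{tr}T(\gamma)}{\sqrt N},\qquad\theta^1_{\mathbf y}(T)=\frac{\mathbf y^TT(\gamma)\mathbf y}{\sqrt N}.$$
Reading $\mathcal M$ is equivalent to reading $\Xi$. Let $\xi$ be a standard Gaussian functional on $\mathcal H$.

**Lemma 6.6.** *Up to $o(1)$ in total variation, $\Xi$ has the law of $\xi+\theta^0_t$ under the unspiked prior, and the law of $\xi+\theta^1_{\mathbf y}$ under the spiked prior. Here $t\sim\chi^2_1$ and $\mathbf y\sim\mathcal N(0,I_q)$ are independent of $\xi$.*

*Proof.* Let $r\in\{0,1\}$ be the number of spikes. Condition on $\Lambda$, and also on $t$ if $r=0$ or on $\mathbf y=\mathbf y_1$ if $r=1$. The estimates of Section 4 hold along every sequence $t=t_N$, so they hold uniformly in $t$.

The functional
$$\xi'(T)=N^{-1/2}\sum_{i>r}\big(\mathbf y_i^TT(\lambda_i)\mathbf y_i-\operatorname{tr}T(\lambda_i)\big)$$
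has covariance $2\int\operatorname{tr}(TT')\,d\mu^b$. By Lemmas 4.2 and 6.1, this covariance is $I+O_\preceq(N^{-7\delta})$ in an orthonormal basis of $\mathcal H$. Each coordinate of $\xi'$ is a Gaussian quadratic form with a block diagonal matrix of norm $O_\preceq(N^{-1/2})$. By Lemma 6.5, we may replace $\xi'$ by $\xi$.

The difference $\Xi-\xi'$ is fixed by the conditioning. If $r=0$, it is
$$T\mapsto\sqrt N\int\operatorname{tr}T\,d(\mu^b-\mu_{H^0}).$$
By Lemmas 4.2(ii) and 6.2, this equals $\theta_t^0$ up to a functional of norm $O_\preceq(N^{-4\delta})$.

If $r=1$, the same expression has norm $O_\preceq(N^{-1/2})$, and there is an additional term $N^{-1/2}\mathbf y^TT(\lambda_1)\mathbf y$. By Lemmas 4.1(iii) and 4.2(i), replacing $\lambda_1$ by $\gamma$ changes this term by $O_\preceq(e^{gd}/N)=O_\preceq(N^{-8\delta})$.

A shift of norm $o(1)$ changes a standard Gaussian law by $o(1)$ in total variation. Removing the cap on $t$ also costs $o(1)$. ∎

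*Proof of Theorem 1.1(b).* By Lemmas 6.3 and 6.6, it suffices to run the simulating procedure on the two Gaussian mixtures and show that its records are close in total variation. A record consists of the procedure's own randomness and all its readings.

By Gram–Schmidt, we may assume that the procedure reads $\Xi(T_1),\Xi(T_2),\dots$ for orthonormal $T_i\in\mathcal T(E)$, each chosen from the past. If $\Xi=\xi+\theta$ with $\theta$ fixed, the $i$th reading is conditionally $\mathcal N(\theta(T_i),1)$. So the likelihood ratio of the record with respect to $\theta=0$ is
$$\mathcal L(\theta)=\exp\sum_i\Big(\theta(T_i)\Xi(T_i)-\tfrac12\theta(T_i)^2\Big).$$

Let $\mathbf e$ be the vector constructed in Lemma 6.4. It is a function of the record. For each fixed record, $(\mathbf e^T\mathbf y)^2$ has law $\chi_1^2$ when $\mathbf y\sim\mathcal N(0,I_q)$. The likelihood ratios of the two mixtures are therefore
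$$\mathbb E_{\mathbf y}\mathcal L(\theta^1_{\mathbf y})\qquad\text{and}\qquad\mathbb E_{\mathbf y}\mathcal L\big(\theta^0_{(\mathbf e^T\mathbf y)^2}\big).$$
This is an identity for each record, so the adaptive choice of $\mathbf e$ causes no difficulty.

Put $\Delta_i=\theta^0_{(\mathbf e^T\mathbf y)^2}(T_i)-\theta^1_{\mathbf y}(T_i)$. The minimum of two averages is at least the average of the minimum. Hence
$$1-\mathrm{TV}\ \ge\ \mathbb E\min\Big\{1,\ \exp\sum_i\Big(\Delta_i\,\xi(T_i)-\tfrac12\Delta_i^2\Big)\Big\},\tag{6.4}$$
where the expectation is taken with $\Xi=\xi+\theta^1_{\mathbf y}$.

The linear map $B\mapsto(\mathbf e^T\mathbf y)^2\operatorname{tr}B-\mathbf y^TB\mathbf y$ vanishes at $B=\mathbf e\mathbf e^T$. It is bounded by $(q+1)|\mathbf y|^2\|B\|$. Apply Lemma 6.4 to the unit vectors in the span of the $T_i$. With Lemma 4.2(i) and (6.1), this gives
$$\Big(\sum_i\Delta_i^2\Big)^{1/2}\preceq N^{-1/2}e^{gq}\le N^{-4\delta}.$$
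Also $\sum_i\xi(T_i)^2\le\|\xi\|^2\preceq1$. By Cauchy–Schwarz, the exponent in (6.4) tends to zero in probability. Thus $\mathrm{TV}\to0$.

The two error probabilities, averaged over the priors, therefore sum to at least $1-o(1)$. For each $N$, choose from each prior a covariance matrix whose error is at least the average. By Lemma 6.1, both resulting sequences have bulk limit $H$. ∎

## Appendix A. Proof of the normal approximation

*Proof of Lemma 6.5.* We combine Stein's equation with Gaussian integration by parts, in the manner of [18], one coordinate at a time.

Let $B_{jk}=2\langle A_j\mathbf y,A_k\mathbf y\rangle$. We have $\|A_j\|_F\le1$ and $\|A_jA_k\|_F\le\alpha$. So both $B_{jk}-\delta_{jk}$ and $\nabla B_{jk}$ have $L^2$ norm at most $4\alpha$.

Let $\chi\in[0,1]$ be a smooth function of $\|B-I\|_F$ that equals $1$ below $1/4$ and $0$ above $1/2$. Put $\widetilde B=\chi B^{-1}$. The map $B\mapsto\widetilde B$ fixes $I$ and is $O(\sqrt D)$-Lipschitz in the Frobenius norm. Also $\mathbb E(1-\chi)=O(D\alpha)$.

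Fix $j$ and consider the vector field $\mathbf V=\sum_k\widetilde B_{jk}A_k\mathbf y$. It satisfies $\mathbf V\cdot\nabla Z_i=\chi\delta_{ij}$. For smooth bounded $f$ with bounded gradient, integration by parts gives
$$\mathbb E[\chi\,\partial_jf(Z)]=\mathbb E\Big[f(Z)\sum_k\big(\widetilde B_{jk}Z_k-\nabla\widetilde B_{jk}\cdot A_k\mathbf y\big)\Big].$$
By Cauchy–Schwarz, the sum on the right differs from $Z_j$ by $O(D^2\alpha)$ in $L^1$. Therefore
$$\big|\mathbb E[\partial_jf(Z)-Z_jf(Z)]\big|=O(D^2\alpha)\qquad\text{if }|f|,|\partial_jf|\le2.\tag{A.1}$$

Let $\varphi:\mathbb R^D\to[0,1]$ be smooth with bounded derivatives. Let $\varphi_j$ be its Gaussian average over the coordinates after the $j$th. The one-dimensional Stein equation
$$\partial_jf-x_jf=\varphi_j-\varphi_{j-1}$$
has a solution with bounded gradient and $|f|,|\partial_jf|\le2$ [18, Chapter 3]. Summing (A.1) over $j$ gives $|\mathbb E\varphi(Z)-\varphi_0|=O(D^3\alpha)$. The bound does not depend on $\varphi$, which proves the lemma. ∎
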